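# One Agent Too Many: Feasible Nash Stability in Symmetric Hedonic Games with Fixed Size Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider symmetric additively separable hedonic games in which every coalition must have between $\lambda$ and $\mu$ members, where $2\le\lambda<\mu$ are fixed. Bullinger, Dunajski, Elkind, and Gilboa showed that, if the bounds can be met, some partition is Nash-stable against deviations that preserve them. Finding one is trivial when $\lambda$ or $\mu$ divides the number $n$ of agents. We prove that, for $\lambda\ge 11$ and $\mu\ge 23$, the problem is PLS-complete on every other residue class of $n$ modulo $\lambda\mu$, even though the number of coalitions may be chosen freely. For $\lambda\ge 11$ and any $\mu>\lambda$, it is PLS-complete to split $k\lambda+1$ agents stably into $k$ coalitions, although only $\lambda+1$ agents are then able to move. The latter result extends to individual stability with positive valuations and to contractual Nash stability with negative valuations. For $\lambda=2$, we give a polynomial-time algorithm.

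## 1 Introduction

Suppose that you run an amateur football league and must divide the players into squads. A squad needs at least eleven players and may register at most twenty-three. Players care about their teammates, and they may transfer whenever both affected squads remain legal. You would like to find squads from which nobody transfers.

If the number of players is a multiple of eleven, you can ignore their preferences: form squads of exactly eleven, and nobody may leave. Now let one more player sign up. You can still form squads of eleven and a single squad of twelve, and then only twelve players need to be satisfied, however large the league is. One might expect this to be nearly as easy.

This scenario belongs to the model of Bullinger et al. (2025), who study additively separable hedonic games with a lower bound $\lambda$ and an upper bound $\mu$ on coalition sizes. A partition is *feasibly Nash-stable* (NS\*) if no agent gains from a move that preserves the bounds. They prove that NS\* partitions exist for symmetric valuations whenever the bounds can be met. For $\lambda\ge2$, however, their efficient algorithms achieve only their weakest notion, feasible contractual individual stability (CIS\*), for nonzero or nonnegative valuations. We ask whether the existence result can be made efficient, and whether these algorithms can be strengthened to a more demanding notion.

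We first show that NS\* partitions of symmetric games can be computed in polynomial time when $\lambda=2$. Our main result is that, for all fixed $11\le\lambda<\mu$ with $\mu\ge23$, the problem is PLS-complete on every residue class of the number of agents modulo $\lambda\mu$, except for the trivial classes in which $\lambda$ or $\mu$ divides this number. Thus, one additional player makes your task as hard as any polynomial local search problem. This holds even though you may choose the number of squads.

We then turn to the other stability notions. For $11\le\lambda<\mu$ and a prescribed number of coalitions, as in the CIS\* algorithms, feasible individual stability is PLS-complete for symmetric positive valuations. The same holds for feasible contractual Nash stability with symmetric negative valuations. For these bounds and nonzero valuations, CIS\* is therefore the only one of the four feasible notions that can be achieved efficiently, unless all of PLS can be solved in polynomial time.

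## 2 Related Work

Additively separable hedonic games are due to Bogomolnaia and Jackson (2002), who observed that social welfare is a potential function under symmetric valuations. Without size bounds, Gairing and Savani (2019) prove that computing Nash-stable or individually stable partitions of symmetric games is PLS-complete, whereas the two contractual notions are tractable. Hanaka et al. (2019) extend the hardness of Nash stability to bounded degree. A lower bound cannot simply be added to such constructions, because the agents encoding the hard instance might then be placed in coalitions that nobody may leave.

Among works with size constraints, Levinger et al. (2024) study upper bounds, and Bilò et al. (2022) study swaps between coalitions of fixed sizes. Fioravantes et al. (2026) and Schierreich and Schlotter (2026) consider individual rationality under lower and upper bounds. The hardness result of Bullinger et al. (2025) for $\lambda\ge2$ uses asymmetric valuations and allows deviators to leave an undersized coalition behind.

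The closest result to ours is by Manthey et al. (2024). They show that finding a locally optimal bisection of a weighted graph of odd order under single-vertex moves is PLS-complete. In our terms, this is the case of two coalitions and $2\lambda+1$ agents, so $\lambda$ grows with the instance. Like them, we use many auxiliary agents with weak preferences to bring the surplus to where it is needed. In their setting, however, more than half of all agents can move. In ours, a constant number of agents may have to detect an error anywhere in an otherwise frozen partition.

Our proof uses three further known ideas. Mutually hostile anchor agents appear as supernodes in Gairing and Savani (2019). Circuits with geometrically decreasing weights that break ties come from Monien and Tscheuschner (2010) and Elsässer and Tscheuschner (2011). Enforcing a structure through exact sums is familiar from the hardness of 3-Partition (Garey and Johnson, 1979).

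## 3 Preliminaries

We write $[p]=\{1,\dots,p\}$, and $\mathbf 1(P)\in\{0,1\}$ for the truth value of a statement $P$.

### 3.1 Hedonic Games

A *symmetric additively separable hedonic game* (symmetric ASHG) consists of a set $N$ of $n$ agents and rational valuations $v(a,b)=v(b,a)$, encoded in binary. The utility of $a$ in a coalition $C\ni a$ is $\sum_{b\in C\setminus\{a\}}v(a,b)$. The *social welfare* of a partition of $N$ is the sum of all utilities.

Throughout, $2\le\lambda<\mu$ are constants. A *$(\lambda,\mu)$-partition* is a partition of $N$ into coalitions of sizes between $\lambda$ and $\mu$. We assume $n\ge\lambda\mu$, so that one exists and is easy to construct (Bullinger et al., 2025, Section 4).

### 3.2 Single-Deviation Stability

A coalition of a $(\lambda,\mu)$-partition is a *donor* if it has more than $\lambda$ members, a *receiver* if it has fewer than $\mu$ members, and *full* if it has $\mu$ members. Every coalition is a donor, a receiver, or both.

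A move of an agent to another coalition is *permissible* if that coalition is a receiver. It is *feasible* if, in addition, the abandoned coalition is a donor. A move is a *Nash deviation* if it strictly increases the mover's utility. A Nash deviation is *individual* if it harms nobody in the joined coalition, and *contractual* if it harms nobody in the abandoned coalition.

A $(\lambda,\mu)$-partition is NS\*, IS\*, or CNS\* if it admits no feasible Nash, individual, or contractual deviation, respectively. It is CIS\* if no feasible deviation is both individual and contractual. It is NS if it admits no permissible Nash deviation. In particular, NS implies NS\*.

### 3.3 Local Search

The class PLS (Johnson et al., 1988) contains the problems of finding a local optimum when an initial solution, the objective value, and an improving neighbor (if any) can be computed in polynomial time. A reduction maps instances forward and solutions backward in polynomial time.

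Let $G=([p],F)$ be a graph with positive integer edge weights $w_{ij}$. A *cut* is a vector $s\in\{-1,1\}^p$. Vertex $i$ is *unhappy* if $s_i\sum_{j:\,ij\in F}w_{ij}s_j>0$. The cut is *locally optimal* if no vertex is unhappy.

**Theorem 3.1** (Elsässer and Tscheuschner, 2011). *Computing a locally optimal cut is PLS-complete for graphs of maximum degree five.*

## 4 Existence of Stable Partitions

In a symmetric ASHG, a move changes the social welfare by twice the mover's gain. Moreover, feasible moves preserve the number of coalitions. This gives the following form of Proposition 5.2 of Bullinger et al. (2025).

**Observation 4.1.** *The NS\* partitions of a symmetric ASHG are the local maxima of social welfare under feasible moves. Hence, one exists for every attainable number of coalitions, and computing one is in PLS, whether or not this number is prescribed.*

Sometimes no search is needed, because one can avoid donors or receivers altogether.

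**Observation 4.2.** *If $\lambda$ divides $n$, every partition into coalitions of size $\lambda$ is NS\*. The same holds with $\mu$ in place of $\lambda$.*

The next example shows how a single agent can constrain the entire partition, and why this alone does not make the search hard.

**Example 4.3.** Let $\lambda=3$. Take an agent $d$ and $3k$ further agents with integer weights $x(a)$ that sum to zero, where three of the weights are zero. Set $v(d,a)=x(a)$, and let all other valuations be zero.

Suppose that $d$ is grouped with three agents of weight zero, and everybody else is in a triple. This partition is NS\* exactly if no triple has positive weight, that is, if all triples have weight zero. Finding such triples amounts to solving 3-Partition. Nevertheless, the game is easy: we obtain an NS\* partition by grouping $d$ with the three heaviest agents and forming arbitrary triples from the rest.

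## 5 Computation of Stable Partitions

### 5.1 A Lower Bound of Two

We begin with a positive result.

**Proposition 5.1.** *For every $\mu\ge3$, an NS\* $(2,\mu)$-partition of a symmetric ASHG can be computed in polynomial time.*

*Proof.* For even $n$, use Observation 4.2. For odd $n$, the $(2,\mu)$-partitions into $(n-1)/2$ coalitions consist of one triple and otherwise pairs. We maximize social welfare among them by trying every triple and computing a maximum-weight perfect matching of the other agents (Edmonds, 1965). The result is NS\* by Observation 4.1. ∎

### 5.2 Larger Lower Bounds

Our main theorem shows that, for larger bounds, Observation 4.2 already covers all easy residue classes.

**Theorem 5.2.** *Fix $11\le\lambda<\mu$ with $\mu\ge23$, and an integer $\bar n$ divisible by neither $\lambda$ nor $\mu$. Computing an NS\* $(\lambda,\mu)$-partition is PLS-complete for symmetric ASHGs with $n\equiv\bar n\pmod{\lambda\mu}$ agents.*

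We describe the idea here and give the full proof in Appendices A and B.

*Proof idea.* We first translate the cut problem into a network of maximum degree ten, with a binary variable on every arc and a quadratic objective. Each node becomes an anchor agent. Each arc becomes a pair of twin agents, who are meant to stay with the anchors at its two ends. Their arrangement encodes the variable. If flipping the variable improves the objective, then both twins want to switch ends, so it does not matter which end is the donor.

It remains to ensure that some improving arc joins a donor to a receiver. As in Example 4.3, dummy agents prefer heavy coalitions. An averaging argument shows that, in a stable partition, every donor contains a dummy and every twin is where it belongs, even if it cannot move. Consequently, every donor is at least as heavy as every receiver.

Finally, we design the weights to measure violations of flow conservation in the network. Unless the encoded cut is locally optimal, every division of the nodes into heavier and lighter ones is crossed by an improving arc. This handles all numbers of coalitions at once. ∎

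### 5.3 Further Stability Concepts

Prescribing the number of coalitions removes the condition $\mu\ge23$ and lets us choose the sign of the valuations.

**Corollary 5.3.** *Fix $11\le\lambda<\mu$. For symmetric ASHGs with $n=k\lambda+1$ agents, it is PLS-complete to compute a $(\lambda,\mu)$-partition into $k$ coalitions that is*

1. *NS\*, or equivalently IS\*, when all valuations are positive;*
2. *NS\*, or equivalently CNS\*, when all valuations are negative.*

*If $\mu=\lambda+1\ge23$, both statements also hold when the number of coalitions is not prescribed.*

*Proof.* Under positive valuations, every Nash deviation is individual. Under negative valuations, every Nash deviation is contractual. It therefore suffices to consider NS\*, and membership in PLS follows from Observation 4.1.

A $(\lambda,\mu)$-partition into $k$ coalitions has one coalition of size $\lambda+1$, and all others have size $\lambda$. Its feasible moves are the same for every upper bound above $\lambda$. Thus, Theorem 5.2 with $\bar n=1$ and upper bound $\max\{\mu,23\}$ gives hardness for unrestricted signs. In every feasible move, the mover has $\lambda$ partners both before and afterwards. Adding a constant to all valuations therefore preserves the feasible Nash deviations, and we can make all valuations positive or all negative.

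If $\mu=\lambda+1$, this shift preserves the feasible Nash deviations in every $(\lambda,\mu)$-partition. The last statement then follows directly from Theorem 5.2. ∎

For $\lambda\ge2$, symmetric games need not have NS partitions (Bullinger et al., 2025). Finding one is hard even for numbers of agents that guarantee existence.

**Corollary 5.4.** *Fix $11\le\lambda<\mu$ with $\mu\ge23$. Symmetric ASHGs with $n\equiv-1\pmod{\lambda\mu}$ agents always have an NS $(\lambda,\mu)$-partition, and computing one is PLS-complete.*

*Proof.* In a $(\lambda,\mu)$-partition into $(n+1)/\mu$ coalitions, all coalitions but one are full. Hence, every permissible move is feasible, and Observation 4.1 gives existence and membership in PLS. Hardness follows from Theorem 5.2 because NS implies NS\*. ∎

## 6 Conclusion

A lower bound on coalition sizes allows a designer to prevent almost all agents from deviating. For fixed $11\le\lambda<\mu$ with $\mu\ge23$, we have shown that finding NS\* partitions of symmetric games is nevertheless PLS-complete on every residue class where divisibility does not trivialize it. The reduction uses exponentially large valuations. This is to be expected, since local search takes polynomial time when valuations are polynomially bounded integers.

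We do not claim that the constants are optimal. The cases $3\le\lambda\le10$ remain open, as do the cases $11\le\lambda<\mu\le22$ when the number of coalitions is free. The most appealing of these is $\lambda=3$ with one surplus agent. It would also be interesting to settle IS\* and CNS\* in symmetric games when $\mu\ge\lambda+2$ and the number of coalitions is free.

## Appendix

## A Networks That Locate Their Errors

Let $(R,E)$ be a directed multigraph without loops. We speak of its *nodes* and *arcs*, and degrees count both incoming and outgoing arcs. Set $\iota(r,e)=1$ if $r$ is the head of $e$, $\iota(r,e)=-1$ if $r$ is its tail, and $\iota(r,e)=0$ otherwise. Two distinct arcs are *adjacent* if they share an end. A *state* is a vector $\sigma\in\{-1,1\}^E$.

A *network* is such a multigraph together with a *potential* $\Psi$ and a *load* $\ell_r$ for every node $r$, of the form

$$
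\Psi(\sigma)=\sum_{e}h_e\sigma_e+\sum_{\{e,f\}\text{ adjacent}}J_{ef}\sigma_e\sigma_f,
\qquad
\ell_r(\sigma)=b_r+\sum_e\iota(r,e)\,c_e\sigma_e, \tag{1}
$$

with integer coefficients. An arc is *improving* if flipping its value increases $\Psi$. The increase is then at least $2$.

**Lemma A.1.** *Given a weighted graph $G=([p],F)$ of maximum degree five, one can compute in polynomial time a network of maximum degree at most ten, with distinguished arcs $e_1,\dots,e_p$, that has the following property.*

*Let $\sigma$ be a state for which the cut $s=(\sigma_{e_1},\dots,\sigma_{e_p})$ is not locally optimal. Let $\emptyset\ne S\subsetneq R$ satisfy $\ell_r(\sigma)\ge\ell_{r'}(\sigma)$ for all $r\in S$ and $r'\notin S$. Then some improving arc has exactly one end in $S$.*

*The property persists if any number of isolated nodes with $b_r=0$ is added.*

*Proof.* For every vertex $i$ and every edge $ij$ with $i<j$, define

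$$
t_i(s)=\begin{cases}-s_i&\text{if $i$ is unhappy,}\\ s_i&\text{otherwise,}\end{cases}
\qquad
m_{ij}(s)=\begin{cases}s_i&\text{if } s_i\ne s_j,\\ t_i(s)&\text{otherwise.}\end{cases}
$$

Each of these functions depends on at most six coordinates. We can therefore construct a polynomial-size circuit of two-input NAND gates, with $1$ representing true, in which each of them is computed by a gate. We call the inputs and gates of this circuit *signals*, and write $g(s)$ for the value of a signal $g$.

**The multigraph.** We create the arcs one at a time and collect them in *groups*. To *attach* a node $r$ to an arc $e$ means to add an arc from each end of $e$ to $r$. The two new arcs form a group, and $e$ is their *parent*.

Every signal $g$ will have a *strip* with nodes $g^0,g^1,g^2,\dots$. The strip starts with a *root* arc $(g^0,g^1)$. For $j=2,3,\dots$, we attach $g^j$ to the arc $(g^{j-2},g^{j-1})$. The arcs $(g^{2j},g^{2j+1})$ with $j\ge1$ are the *sockets* of $g$, and we make the strip long enough to provide a separate socket for every use below. To *supply* $g$ to a node means to attach that node to an unused socket of $g$. The arcs of the strip and the arcs supplying $g$ are said to *carry* $g$.

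The construction has four steps.

1. For each input $s_i$, create its strip. Its root is the *vertex arc* $e_i$.
2. Process the gates in topological order. For a gate $g$ with inputs $g'$ and $g''$, create $g^0$ and $g^1$, and supply both inputs to both nodes. Then create the root $o_g$, followed by a *parity arc* $\pi_g$, both from $g^0$ to $g^1$. These two arcs form a group. Finally, create the rest of the strip.
3. For each vertex $i$, supply $t_i$ to both ends of $e_i$.
4. For each vertex $i$, assign every incident edge of $G$ to an end of $e_i$, at most three to the tail and at most two to the head. Consider an edge $ij$ with $i<j$, assigned to the ends $r$ of $e_i$ and $r'$ of $e_j$. Take an unused socket $(\hat r,\hat r')$ of $m_{ij}$, and add the arcs $(\hat r,r)$, $(r,r')$, and $(r',\hat r')$. They form a group and carry $m_{ij}$. The middle arc is the *mediator* $e_{ij}$. The other two have the socket as their parent.

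Order the groups by creation, and append the singleton groups $\{e_1\},\dots,\{e_p\}$ in this order. This yields a partition $E_1,\dots,E_\Gamma$ of $E$.

Counting the vertex arc, the other strip arcs, and the arcs from Steps 3 and 4, the tail of $e_i$ has degree at most $1+1+2+6=10$. Its head has degree at most $1+2+2+4=9$. The ends of a gate's root have degree at most $8$, and all other nodes have degree at most $5$.

**Targets.** Given a state with cut $s$, every arc has a *target* value. The target of $e_i$ is $t_i(s)$, and the target of $\pi_g$ is $g'(s)g''(s)$. Any other arc carries a signal $g$ and has target $g(s)$. An arc is *correct* if its value equals its target. In particular, $e_i$ is incorrect exactly if $i$ is unhappy. Note that a vertex arc always has the value of the signal it carries, whether or not it is correct.

Checking the four input combinations shows that every gate satisfies

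$$
g'(s)+g''(s)+2g(s)+g'(s)g''(s)=1. \tag{2}
$$

**The potential.** Every arc $f$ other than a vertex arc gets a *rule* $\rho_f(\sigma)$.

- If $f$ has parent $e$, then $\rho_f=\sigma_e$.
- For a gate $g$, fix arcs $e'$ and $e''$ supplying $g'$ and $g''$ to $g^0$. Set $\rho_{o_g}=1-\sigma_{e'}-\sigma_{e''}$ and $\rho_{\pi_g}=1-\sigma_{e'}-\sigma_{e''}-2\sigma_{o_g}$.
- For a mediator $e_{ij}$, fix an arc $e$ supplying $t_i$ to its tail, and set $\rho_{e_{ij}}=\sigma_e$.

Each rule has absolute value at most $5$, and involves only arcs that are adjacent to $f$ and were created before $f$. Let $f_1,\dots,f_K$ be the arcs with rules, in order of creation. Define

$$
\Phi(\sigma)=\sum_{ij\in F,\ i<j}w_{ij}\,\sigma_{e_{ij}}(\sigma_{e_i}-\sigma_{e_j}),
\qquad
\Psi(\sigma)=100^K\,\Phi(\sigma)+\sum_{j=1}^K100^{K-j}\,\sigma_{f_j}\rho_{f_j}(\sigma).
$$

This has the form required in (1). A flip changes each term $\sigma_f\rho_f$ by at most $10$. Hence, a flip is improving whenever it lexicographically increases the integer vector

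$$
\big(\Phi,\ \sigma_{f_1}\rho_{f_1},\ \dots,\ \sigma_{f_K}\rho_{f_K}\big).
$$

In particular, an arc $f$ is improving if flipping it increases $\Phi$. It is also improving if flipping it leaves $\Phi$ unchanged and $\sigma_f\rho_f<0$.

**Claim A.2.** *Suppose that all arcs in groups before $E_\gamma$ are correct. For every incorrect arc in $E_\gamma$, there is an improving arc with the same ends.*

*Proof.* If the incorrect arc has a parent, its rule equals its target. It does not occur in $\Phi$, so it is improving.

Next, let $E_\gamma=\{o_g,\pi_g\}$. The rule of $o_g$ is nonzero and has sign $g(s)$, so $o_g$ is improving if it is incorrect. Otherwise, the incorrect arc is $\pi_g$. Its rule equals its target by (2), so it is improving. The two arcs have the same ends.

Now let a mediator $e_{ij}$ be incorrect. If $s_i\ne s_j$, flipping it increases $\Phi$ by $4w_{ij}$. If $s_i=s_j$, flipping it leaves $\Phi$ unchanged, and its rule equals its target $t_i(s)$. In both cases it is improving.

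Finally, let $E_\gamma=\{e_i\}$. Then $i$ is the smallest unhappy vertex, and all mediators are correct. For a neighbor $j>i$, we have $m_{ij}(s)=-s_j$ because $i$ is unhappy. For a neighbor $j<i$, we have $m_{ji}(s)=s_j$ because $j$ is not unhappy. Thus, the coefficient of $\sigma_{e_i}$ in $\Phi$ is $-\sum_jw_{ij}s_j$. Flipping $e_i$ increases $\Phi$ by $2s_i\sum_jw_{ij}s_j>0$. ◁

**The loads.** Each group gets a *test*, in which we send flow through the network. To *send along* a path or cycle means to traverse it in a fixed direction, disregarding arc orientations, and to move $\sigma_e$ units across each of its arcs $e$ in that direction. Let $\delta^\gamma_r(\sigma)$ be the net amount that node $r$ receives in the test of $E_\gamma$.

- For a group created by attaching, send along the triangle formed by the group and its parent.
- For a group from Step 4, send along the four-cycle formed by the group and its socket.
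- For $\{e_i\}$, send along a fixed cycle consisting of $e_i$ and a path of arcs carrying $t_i$.
- For $\{o_g,\pi_g\}$, send along two fixed paths of earlier-created arcs from $g^0$ to $g^1$, one carrying $g'$ and one carrying $g''$. In addition, move $2\sigma_{o_g}+\sigma_{\pi_g}-1$ units from $g^0$ to $g^1$.

The required paths exist because strips are connected and the relevant signals were supplied to both end nodes. Each $\delta^\gamma$ has the form of the loads in (1), sums to zero over the nodes, and satisfies $|\delta^\gamma_r|\le8$. Define

$$
\ell_r=\sum_{\gamma=1}^{\Gamma}100^{\Gamma-\gamma}\,\delta_r^\gamma .
$$

Loads are then ordered lexicographically by $(\delta_r^1,\dots,\delta_r^\Gamma)$. Added isolated nodes have $\delta_r^\gamma=0$ for all $\gamma$ and need no separate treatment.

**Claim A.3.** *Suppose that all arcs in groups before $E_\gamma$ are correct in $\sigma$. Among the states that agree with $\sigma$ outside $E_\gamma$, exactly one satisfies $\delta^\gamma=0$. It gives every arc of $E_\gamma$ the target that this arc has in $\sigma$.*

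*Proof.* Every arc outside $E_\gamma$ that is used by the test lies in an earlier group or is a vertex arc. It therefore has the value of the signal it carries.

A cycle test vanishes exactly if all arcs of the cycle have the same value. This proves the claim for the first three kinds of group. The test of a gate vanishes exactly if $g'(s)+g''(s)+2\sigma_{o_g}+\sigma_{\pi_g}=1$. The targets satisfy this equation by (2). No other values do, because $2\sigma_{o_g}+\sigma_{\pi_g}$ determines both signs. ◁

Now let $\sigma$ and $S$ be as in the lemma. Some vertex arc is incorrect, so there is a first group $E_\gamma$ containing an incorrect arc. By Claim A.3, all earlier tests vanish and $\delta^\gamma(\sigma)\ne0$. The assumption on the loads therefore gives $\delta_r^\gamma(\sigma)\ge\delta_{r'}^\gamma(\sigma)$ for all $r\in S$ and $r'\notin S$. These numbers sum to zero and are not all zero, so

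$$
\sum_{r\in S}\delta_r^\gamma(\sigma)>0 .
$$

By Claim A.3, this sum becomes zero when we flip the incorrect arcs of $E_\gamma$. But the sum depends only on arcs with exactly one end in $S$. Thus, some incorrect arc of $E_\gamma$ has exactly one end in $S$, and Claim A.2 completes the proof. ∎

## B Proof of Theorem 5.2

Membership in PLS follows from Observation 4.1. For hardness, we reduce from the problem in Theorem 3.1.

Given $G$, take the network of Lemma A.1. Let $N_0$ be its number of nodes plus twice its number of arcs. Choose the least $n>\max\{\lambda\mu,2\mu N_0\}$ with $n\equiv\bar n\pmod{\lambda\mu}$. Add isolated nodes until $|R|=\lceil n/\mu\rceil$. Then

$$
|R|>2N_0\qquad\text{and}\qquad \mu(|R|-1)<n<\mu|R|. \tag{3}
$$

**Agents.** The game has

- an *anchor* $r$ for every node $r\in R$;
- two *twins* $e^{1}$ and $e^{-1}$ for every arc $e\in E$;
- $n-|R|-2|E|$ *dummies*, which is a positive number by (3).

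**Weights.** For a set $C$ of agents and an arc $e$, let $n_e(C)$ be the number of ends of $e$ in $C$. Define the *charge*

$$
q_e(C)=|C\cap\{e^1,e^{-1}\}|-n_e(C)\in\{-2,\dots,2\}.
$$

Note that $q_e(N)=0$. Enumerate the arcs, and set $X_e=3^{|E|}+3^{j-1}$ for the $j$-th arc $e$. Define

$$
y(e^\alpha)=X_e,\qquad y(r)=-\sum_{e\text{ incident to }r}X_e,\qquad z(e^\alpha)=\alpha c_e,\qquad z(r)=b_r ,
$$

and let $y$ and $z$ vanish on dummies. Functions on agents extend to sets by summation, so $y(C)=\sum_eX_eq_e(C)$.

This number is $3^{|E|}\sum_eq_e(C)$ plus a remainder of absolute value less than $3^{|E|}$. The remainder vanishes only if all charges do. We obtain two properties.

- **(Y1)** If the number of twins in $C$ exceeds the total degree of the anchors in $C$, then $y(C)>0$.
- **(Y2)** If $y(C)=0$, then $q_e(C)=0$ for all $e$.

With $B=1+\mu+\sum_{a\in N}|z(a)|$, the *weight* of an agent $a$ is

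$$
x(a)=B^2y(a)+B\cdot\mathbf 1(a\in R)+z(a).
$$

Disjoint coalitions of size at most $\mu$ are ordered by weight exactly as the triples $(y(C),|C\cap R|,z(C))$ are ordered lexicographically.

**Valuations.** Let $\omega(r)=1$ for isolated anchors and $\omega(r)=2$ for other anchors, and let $\omega$ vanish on all remaining agents. For adjacent arcs, let $\kappa_{ef}=\sum_r\iota(r,e)\iota(r,f)\in\{\pm1,\pm2\}$. Set

$$
M=2+2\sum_e|h_e|+4\sum_{\{e,f\}}|J_{ef}|,\qquad \varepsilon=\frac1{\mu\max_a|x(a)|}.
$$

The symmetric valuations are as follows.

- For distinct anchors, $v(r,r')=-21M\,\omega(r)\,\omega(r')$.
- For an end $r$ of an arc $e$, $v(r,e^\alpha)=M+\alpha\,\iota(r,e)\,h_e$.
- For adjacent arcs, $v(e^\alpha,f^\beta)=2\alpha\beta J_{ef}/\kappa_{ef}$.
- For every arc, $v(e^1,e^{-1})=-1$.
- For a dummy $d$ and any other agent $a$, $v(d,a)=\varepsilon x(a)$.
- All other valuations are zero.

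The game can be constructed in polynomial time.

**Incentives.** Consider a feasible move from a coalition $C$ to a coalition $T$. By the choice of $\varepsilon$, the mover's valuations for dummies change its utility by less than $1$ in absolute value. We record one fact for each type of agent.

**(D)** A dummy gains exactly if $x(T)>x(C)$.

**(A)** An anchor $r$ gains if $\omega(T)<\omega(C\setminus\{r\})$. Indeed, it gains at least $21M$ from anchors, while its valuations for twins are nonnegative and sum to at most $20M$.

**(T)** The gain of a twin $e^\alpha$ is strictly greater than

$$
M\big(n_e(T)-n_e(C)\big)+\alpha\big(\varphi_e(T)-\varphi_e(C)\big)+\mathbf 1(e^{-\alpha}\in C)-\mathbf 1(e^{-\alpha}\in T)-1,
$$

where

$$
\varphi_e(C)=\sum_{r\in C\cap R}\iota(r,e)\,h_e+\sum_{f^\beta\in C,\ f\text{ adjacent to }e}\frac{2\beta J_{ef}}{\kappa_{ef}} .
$$

Since $C$ and $T$ are disjoint, $|\varphi_e(T)-\varphi_e(C)|\le M-2$.

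Now let $\mathfrak C$ be any NS\* $(\lambda,\mu)$-partition. It has a donor because $\lambda\nmid n$, and a receiver because $\mu\nmid n$. By (3), it has at least $|R|$ coalitions. We determine its structure in four claims.

**Claim B.1.** *The sum of $y$ over all donors is at most zero. The sum of $y$ over all receivers is at least zero.*

*Proof.* We first show that no arc $e$, donor $C$, and receiver $T$ satisfy $q_e(C)>0>q_e(T)$. Suppose otherwise. Then $C$ contains a twin of $e$, and $T$ contains an end of $e$.

If $n_e(C)=0$, then (T) shows that this twin gains more than $M-(M-2)-2=0$ by joining $T$. Otherwise, $n_e(C)=n_e(T)=1$, and $C$ contains both twins. By (T), the twin $e^\alpha$ gains more than $\alpha(\varphi_e(T)-\varphi_e(C))$, which is nonnegative for one choice of $\alpha$. Both cases contradict stability.

Let $\mathcal S$ be a set of donors such that all other coalitions are receivers. The charges $q_e$ sum to zero over $\mathfrak C$, so the above implies $\sum_{C\in\mathcal S}q_e(C)\le0$ for every $e$. Hence, $\sum_{C\in\mathcal S}y(C)\le0$.

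Taking $\mathcal S$ to be the set of all donors gives the first statement. Taking it to be the set of all full coalitions gives the second, since $y(N)=0$. ◁

**Claim B.2.** *Every donor $C$ without dummies satisfies $y(C)>0$.*

*Proof.* We verify the condition in (Y1). If $C$ has at most one anchor, it has at least $\lambda\ge11$ twins, which suffices. Assume that $C$ has at least two anchors.

At most $|R|/2$ coalitions contain two or more anchors, and at most $N_0<|R|/2$ contain a twin or a non-isolated anchor. Thus, some coalition $Z$ consists of dummies and at most one isolated anchor. It contains a dummy, and satisfies $y(Z)=0$ and $\omega(Z)\le1$.

Suppose first that $Z$ is a receiver. By (A), every anchor $r\in C$ satisfies $\omega(C\setminus\{r\})\le1$. Hence, $C$ has exactly two anchors, both isolated. Its other members are twins, so (Y1) applies.

Suppose instead that $Z$ is full. By (D), every receiver $T$ satisfies $x(T)\le x(Z)$, and hence $y(T)\le0$. By Claim B.1, all receivers have $y(T)=0$. Now $x(T)\le x(Z)$ shows that every receiver has at most one anchor. In particular, $C$ is full, and there is a receiver $T$ with $\omega(T)\le2$.

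By (A), every anchor $r\in C$ satisfies $\omega(C\setminus\{r\})\le2$. So $C$ has either three anchors, all isolated, or exactly two anchors. In the first case, (Y1) applies as before. In the second, $C$ has $\mu-2\ge21$ twins, while the total degree of its anchors is at most $20$. ◁

**Claim B.3.** *All charges of all coalitions are zero. Moreover, $x(C)\ge x(T)$ for every donor $C$ and every receiver $T$.*

*Proof.* By Claim B.1, some receiver has $y\ge0$. By (D), every donor containing a dummy therefore has $y\ge0$. By Claim B.2, every other donor has $y>0$. But the sum of $y$ over the donors is at most zero. Hence, every donor has $y=0$ and contains a dummy.

The second statement now follows from (D). It implies $y(T)\le0$ for all receivers $T$, and equality holds by Claim B.1. Thus, $y$ vanishes on all coalitions, and (Y2) gives the first statement. ◁

**Claim B.4.** *No coalition contains two anchors.*

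*Proof.* By Claim B.3, every donor has at least as many anchors as every receiver. Hence, the largest number of anchors is attained by a donor, and the smallest by a receiver. If the largest number is at least two, then the smallest is zero, because there are at least $|R|$ coalitions. An anchor can then deviate by (A), a contradiction. ◁

**Extracting the cut.** Let $C_r$ be the coalition of anchor $r$. By Claims B.3 and B.4, it consists of $r$, one twin of each arc incident to $r$, and possibly dummies. Define a state by setting $\sigma_e=\alpha$ if $e^\alpha$ is with the head of $e$. The twin of $e$ at an end $r$ then has sign $\iota(r,e)\sigma_e$. Therefore,

$$
z(C_r)=\ell_r(\sigma)\qquad\text{and}\qquad x(C_r)=B+\ell_r(\sigma). \tag{4}
$$

Since $n<\mu|R|$, some $C_r$ is a receiver. By Claim B.3, every donor thus contains an anchor, so some $C_r$ is a donor. Every coalition is of at least one of these two kinds, and $|R|\ge2$. We can therefore choose $\emptyset\ne S\subsetneq R$ such that $C_r$ is a donor for all $r\in S$ and a receiver for all $r\notin S$. By Claim B.3 and (4), we have $\ell_r(\sigma)\ge\ell_{r'}(\sigma)$ for all $r\in S$ and $r'\notin S$.

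Assume for contradiction that $s=(\sigma_{e_1},\dots,\sigma_{e_p})$ is not locally optimal. Lemma A.1 yields an improving arc $e$ with ends $r\in S$ and $r'\notin S$. Its twin in $C_r$ has sign $\alpha=\iota(r,e)\sigma_e$. Using $\iota(r',e)=-\iota(r,e)$ and the definition of $\kappa_{ef}$, we obtain

$$
\begin{aligned}
\alpha\big(\varphi_e(C_{r'})-\varphi_e(C_r)\big)
&=-\sigma_e\big(\iota(r,e)\,\varphi_e(C_r)+\iota(r',e)\,\varphi_e(C_{r'})\big)\\
&=-2\sigma_e\Big(h_e+\sum_{f\text{ adjacent to }e}J_{ef}\sigma_f\Big).
\end{aligned}
$$

This is the increase in $\Psi$ caused by flipping $e$, so it is at least $2$. By (T), the twin gains more than $2-1-1=0$ by moving from the donor $C_r$ to the receiver $C_{r'}$. This contradicts stability.

Hence, every NS\* partition yields a locally optimal cut of $G$, which can be read off in polynomial time. ∎
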